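# Multi-Level Variance Reduced Extragradient Method: Near-Optimal Minimax Optimization under Every Subadditive Access Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem $\min_x\max_y f(x,y)\triangleq\frac1N\sum_{i=1}^N f_i(x,y)$, where $f$ is $\mu$-strongly-convex-$\mu$-strongly-concave with condition number $\kappa$. A batch of queries to the components in a set $A$ costs $C(A)$. The smoothness or similarity of the components is given by quadratic constraints on their gradient differences. For every monotone subadditive $C$ and every bounded system of such constraints, we show that the optimal randomized cost in high dimension is
$$C([N])+\sup_{\lambda>0}\frac{\lambda}{\mu}\,c(\lambda),$$
up to factors $\operatorname{polylog}\kappa$ and $\log(1/\varepsilon)$. Here $c(\lambda)$ is the cost of estimating a single mean of $N$ vectors with error $\lambda$. Exchanging two quantifiers in $c(\lambda)$ gives the deterministic complexity. Replacing $\lambda/\mu$ by $\sqrt{\lambda/\mu}$ gives the complexity of minimization when only the average is assumed strongly convex. These variants are tight up to factors $\kappa^{o(1)}$ and $\log(1/\varepsilon)$. For individually smooth components, we also determine the combined message and gradient cost of decentralized minimax optimization on every network, up to logarithmic factors.

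## 1 Introduction

Minimax problems with a finite-sum structure arise in robust learning, AUC maximization and policy evaluation. Their data are often spread over many agents, so that the price of a gradient depends on which components are read and where they are stored.

Luo and Ye [15] studied $m$ agents with $n$ components each. Their stochastic method MC-SVRE saves a factor of up to $\sqrt n$ in computation over their deterministic method MC-EG, but it communicates more. They suggested mini-batching as a compromise. This raises two questions. What is the best method for given prices of the resources? How much can randomization save? Later work found optimal methods for particular resources under particular smoothness or similarity assumptions [5, 12, 25, 26]. Each case needed its own algorithm and its own hard instance.

In this paper we answer both questions for all subadditive costs and all quadratic smoothness assumptions at once. The answer is a finite-dimensional quantity that involves no optimization dynamics: the cost of estimating one mean. Our results are as follows.

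- We propose the multi-level stochastic variance reduced extragradient method (ML-SVRE). It is optimal up to logarithmic factors in every such model. The lower bound needs no linear-span assumption. It requires only that the number of queries be bounded independently of the dimension.
- We characterize the deterministic complexity, and the complexity of minimization with possibly nonconvex components, up to factors $\kappa^{o(1)}$ and $\log(1/\varepsilon)$. Up to the same factors, randomization never saves more than $\sqrt N$ for minimax problems or $N^{1/4}$ for minimization.
- For individually smooth components on a known network, we give an explicit formula for the optimal cost under arbitrary prices of messages and gradients. On a two-dimensional grid, $\tilde\Theta(m+\kappa\sqrt m)$ messages are necessary and sufficient. The previous gossip methods use about $\kappa m^{3/2}$ or more.

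**Paper Organization.** Section 2 defines the model and its complexity parameters. Section 3 discusses earlier work. Section 4 presents ML-SVRE and the lower bound. Section 5 treats deterministic algorithms and minimization. Section 6 treats decentralized networks, and Section 7 concludes. The appendix contains the proofs.

## 2 Problem Setting and Preliminaries

Let $\mathcal X,\mathcal Y$ be closed convex sets and let the $f_i$ be differentiable. The problem is
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y)\triangleq\frac1N\sum_{i=1}^N f_i(x,y).$$
Write $z=[x;y]$, $\mathcal Z=\mathcal X\times\mathcal Y$, $g_i=[\nabla_xf_i;-\nabla_yf_i]$ and $g=\frac1N\sum_i g_i$. Let $\mathcal P$ be the projection onto $\mathcal Z$. If $y$ is absent we speak of the *minimization case*. We set $\beta=1$ in the minimax case and $\beta=1/2$ in the minimization case.

Fix a compact convex set $\mathcal K$ of positive semidefinite $N\times N$ matrices such that $0\preceq K'\preceq K\in\mathcal K$ implies $K'\in\mathcal K$. A family $v=(v_1,\dots,v_N)$ of Euclidean vectors is *admissible* if its Gram matrix lies in $\mathcal K$. Orthogonal projections preserve admissibility. We write
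$$\bar v=\frac1N\sum_iv_i,\qquad H_A(v)=\operatorname{span}\{v_i:i\in A\},\qquad L=\max_{v\text{ admissible}}\|\bar v\|.$$

**Assumption 2.1.** For all $z\ne z'$, the family $\big((g_i(z)-g_i(z'))/\|z-z'\|\big)_{i\le N}$ is admissible.

Thus $g$ is $L$-Lipschitz. Any bounded system of constraints $\sum_r\|\sum_it_{ri}v_i\|^2\le1$ defines a valid $\mathcal K$. Examples are individual smoothness $\|v_i\|\le L_i$ and mean-squared smoothness. Either can be combined with similarity $\|v_i-\bar v\|\le\delta$, with average similarity, or with similarity inside groups.

**Assumption 2.2.** The function $f$ is convex-concave.

**Assumption 2.3.** The function $f-\frac\mu2\|x\|^2+\frac\mu2\|y\|^2$ is convex-concave, and $\kappa\triangleq L/\mu\ge4$.

As in [15], no convexity is required of the components.

**Assumption 2.4.** The cost $C:2^{[N]}\to[0,\infty)$ is monotone, $C(\emptyset)=0$, and $C(A\cup B)\le C(A)+C(B)$.

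We write $C_0=C([N])$. Examples of costs are:

- the number of gradients $|A|$;
- the time $\lceil|A|/p\rceil$ on $p$ processors;
- the number of agents holding a member of $A$;
- the distance from a coordinator to the farthest member of $A$;
- the length of the shortest tree joining a coordinator to $A$;
- any nonnegative combination of these.

An algorithm works in *stages*. In a stage it chooses a set $A$ and finitely many pairs $(i,z)$ with $i\in A$. It pays $C(A)$ and then receives all the values $f_i(z),g_i(z)$. Between stages it may use randomness and arbitrary computation. Its total number of queries must be at most some $Q$, which is arbitrary but independent of the instance and its dimension.

Under Assumption 2.3, let $z^*$ be the saddle point and $z_0\in\mathcal Z$ the initial point. An algorithm is *$\varepsilon$-accurate* if its output satisfies $\mathbb E\|\hat z-z^*\|^2\le\varepsilon$ on every instance with $\|z_0-z^*\|\le R$. Its *cost* is the supremum of its expected payment over these instances. We assume $\varepsilon\le R^2/36$ and write $\Lambda=\ln(R^2/\varepsilon)$. All implied constants are absolute.

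The complexity is governed by two *estimation costs*. In both, $v$ ranges over admissible families:
$$c(\lambda)=\max_v\,\min\{C(A):\operatorname{dist}(\bar v,H_A(v))<\lambda\},$$
$$\hat c(\lambda)=\min\{C(A):\operatorname{dist}(\bar v,H_A(v))<\lambda\text{ for all }v\}.$$
Both are at most $C_0$ and vanish for $\lambda>L$. Define
$$\Gamma_\beta=\sup_{\lambda>0}\,(\lambda/\mu)^\beta c(\lambda),\qquad \hat\Gamma_\beta=\sup_{\lambda>0}\,(\lambda/\mu)^\beta\hat c(\lambda),\qquad \Psi=\sup_{\lambda>0}\lambda c(\lambda)=\mu\Gamma_1.$$
For $a\in\mathbb R^N$, let $a[v]=\frac1N\sum_ia_iv_i$ and $C(a)=C(\operatorname{supp}a)$. Although the set $A$ in the definition of $c(\lambda)$ may depend on $v$, one sampling rule works for all $v$.

**Lemma 2.1.** *For every $\lambda>0$:*

*(a) There is a finitely supported random $a$ with $C(a)\le c(\lambda)$ and $\mathbb E\|a[v]-\bar v\|^2<\lambda^2$ for all admissible $v$.*

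*(b) There is a fixed $a$ with $C(a)\le\hat c(\lambda)$ and $\|a[v]-\bar v\|<\lambda$ for all admissible $v$.*

*(c) We have $\hat c(\sqrt N\lambda)\le c(\lambda)\le\hat c(\lambda)$. Hence $\Gamma_\beta\le\hat\Gamma_\beta\le N^{\beta/2}\Gamma_\beta$.*

**Example 2.1.** Suppose the constraints are $\|v_i\|\le L$ and the cost is $C(A)=\varphi(|A|)$. Then
$$\Gamma_\beta=\Theta\Big(\max_{1\le k\le N}\varphi(k)\big(\kappa/\sqrt k\big)^\beta\Big),\qquad\hat\Gamma_\beta=\Theta\big(\varphi(N)\kappa^\beta\big).$$
For $\varphi(k)=k$ these give $\Gamma_1=\Theta(\sqrt N\kappa)$, $\hat\Gamma_1=\Theta(N\kappa)$ and $\Gamma_{1/2}=\Theta(N^{3/4}\sqrt\kappa)$. So the factor $N^{\beta/2}$ in Lemma 2.1(c) is attained.

## 3 Related Work

Alacaoglu and Malitsky [1] combined extragradient with one variance-reduction anchor and obtained the rate $\tilde{\mathcal O}(N+\sqrt N\kappa)$. Han et al. [9] proved lower bounds for finite-sum minimax problems. Q. Zhou [25] gave a tight bound for monotone inclusions under mean-squared smoothness, for linear-span algorithms. For sums of nonconvex functions, the rate $N^{3/4}\sqrt\kappa$ and a corresponding lower bound appear in [2, 23].

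On networks, Beznosikov et al. [4] and Kovalev et al. [12] established the round complexity $\kappa\sqrt\chi$ for worst-case graphs, where $\chi$ is the inverse spectral gap. Under similarity, optimal rounds and client contacts are known for particular architectures [5, 13, 26]. Cost-aware models have been studied for stochastic and nonconvex optimization [10, 19, 22]. We know of no earlier characterization that covers arbitrary subadditive access costs.

Several tools are borrowed.

- The anchored step is from [1], nested gradient estimators are from [24], and randomized debiasing is from [18].
- Chen et al. [6] analyzed worst-case mean estimation through semidefinite programming.
- Our recursive method builds on Catalyst [14]. It is related to recursive sliding [17], which assumes monotone summands.
- The lower bounds use creation operators [20], resisting oracles [21], and a reduction from adaptive algorithms to Krylov spaces in the manner of [7].
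- The network proofs use ball carving [3] and shallow-light trees [11].

## 4 Multi-Level Stochastic Variance Reduced Extragradient

Table 1 collects the general bounds. Throughout, $\omega=\exp\big(\mathcal O(\sqrt{\ln\kappa\,\ln\ln\kappa})\big)=\kappa^{o(1)}$.

**Table 1.** Cost of $\varepsilon$-accuracy under Assumptions 2.1, 2.3 and 2.4.

| Problem | Algorithms | Lower bound | Upper bound | Theorems |
|---|---|---|---|---|
| minimax | randomized | $\Omega(C_0+\Gamma_1\Lambda/\log\kappa)$ | $\mathcal O((C_0+\Gamma_1\log^2\kappa)\Lambda)$ | 4.2, 4.1 |
| minimax | deterministic | $\Omega(C_0+\hat\Gamma_1\Lambda)$ | $\mathcal O((C_0+\hat\Gamma_1\omega)\Lambda)$ | 5.2, 5.1 |
| minimization | randomized | $\Omega(C_0+\Gamma_{1/2}\Lambda/\log\kappa)$ | $\mathcal O((C_0+\Gamma_{1/2}\omega)\Lambda)$ | 4.2, 5.1 |
| minimization | deterministic | $\Omega(C_0+\hat\Gamma_{1/2}\Lambda)$ | $\mathcal O((C_0+\hat\Gamma_{1/2}\omega)\Lambda)$ | 5.2, 5.1 |

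### 4.1 The Strongly-Convex-Strongly-Concave Case

We first remove the bias from Lemma 2.1(a).

**Lemma 4.1.** *For every $\sigma>0$ there is a random $a$ with $\mathbb E\,C(a)\le35\Psi/\sigma$ such that $\mathbb E\,a[v]=\bar v$ and $\mathbb E\|a[v]-\bar v\|^2\le\sigma^2$ for all admissible $v$.*

Let $\mathcal D_\sigma(z,w)=\frac1N\sum_ia_i(g_i(z)-g_i(w))$, with a fresh copy of this $a$ at each use. It takes one stage. It is unbiased for $g(z)-g(w)$, with variance at most $\sigma^2\|z-w\|^2$.

ML-SVRE keeps anchors $w^0,\dots,w^J$ and estimates $h^j$ of $g(w^j)$. Anchor $j$ is refreshed with probability $2^{-j}$, using an estimator whose error is of order $2^{-j}L$. All levels therefore have the same bound on their expected cost per iteration.

---
**Algorithm 1** ML-SVRE

1. Let $J$ be the largest integer with $2^J\le2\kappa(J+1)$. Set $p_j=2^{-j}$, $\theta_j=p_j/\sum_{k=0}^Jp_k$, $\sigma_j=p_jL/8$ and $\eta=1/(4L)$.
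2. Set $w^j=z_0$ and $h^j=g(z_0)$ for $j=0,\dots,J$.
3. Repeat $T=\lceil16\kappa(J+1)\Lambda\rceil$ times:
   - $z'=\sum_j\theta_jw^j$ and $z_{1/2}=\mathcal P(z'-\eta h^0)$.
   - $\hat h=h^0+\mathcal D_{\sigma_0}(z_{1/2},w^0)$ and $z^+=\mathcal P(z'-\eta\hat h)$.
   - Draw $l\in\{0,\dots,J\}$ independently, with $\Pr(l\ge j)=p_j$.
   - Set $h=g(z^+)$ if $l=J$, and $h=h^{l+1}+\mathcal D_{\sigma_l}(z^+,w^{l+1})$ otherwise.
   - Set $(w^j,h^j)=(z^+,h)$ for all $j\le l$.
4. Output $\frac1{J+1}\sum_jw^j$.
---

**Lemma 4.2.** *Under Assumptions 2.1 and 2.3, each iteration multiplies $V=\sum_j\mathbb E\|w^j-z^*\|^2$ by at most $1-1/(16\kappa(J+1))$.*

**Theorem 4.1.** *Under Assumptions 2.1, 2.3 and 2.4, Algorithm 1 is $\varepsilon$-accurate. It uses $\mathcal O(\kappa\Lambda\log\kappa)$ stages and has cost $\mathcal O((C_0+\Gamma_1\log^2\kappa)\Lambda)$.*

### 4.2 The Lower Bound

The results of this subsection hold in both the minimax and the minimization case. We turn one hard mean estimation problem into a long sequence of them.

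Fix an admissible $v$ with $\bar v\ne0$. Call $A$ *blind* if $\operatorname{dist}(\bar v,H_A(v))>\|\bar v\|/2$. Cut an execution greedily into *epochs*. An epoch is a maximal, possibly empty, run of stages whose sets have a blind union, followed by one further stage. A final run with no further stage is not counted. Let $s=\lceil4\ln(2\kappa)\rceil$.

**Lemma 4.3.** *For every $Q$ there is a distribution on quadratic instances satisfying Assumptions 2.1 and 2.3 with the following property. Every algorithm that makes at most $Q$ queries and has mean squared error at most $\varepsilon$ on this distribution completes, in expectation, at least*
$$\Big(\frac{\|\bar v\|}{\mu}\Big)^\beta\frac{\Lambda}{40s}-1$$
*epochs.*

**Theorem 4.2.** *Under Assumptions 2.1, 2.3 and 2.4, every $\varepsilon$-accurate randomized algorithm has cost $\Omega(C_0+\Gamma_\beta\Lambda/\log\kappa)$. This holds already for quadratic components, with $\mathcal X,\mathcal Y$ either whole spaces or balls of radius $R$ centered at $z_0=0$.*

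### 4.3 The Convex-Concave Case

**Theorem 4.3.** *Suppose Assumptions 2.1, 2.2 and 2.4 hold, $\mathcal Z$ has diameter at most $D$, and $\kappa_\varepsilon\triangleq LD^2/\varepsilon\ge2304$. A point with expected duality gap at most $\varepsilon$ can be found at cost*
$$\mathcal O\Big(\Big(C_0+\frac{\Psi D^2}{\varepsilon}\log^2\kappa_\varepsilon\Big)\log\kappa_\varepsilon\Big).$$
*Every algorithm with this guarantee has cost $\Omega\big(C_0+\Psi D^2/(\varepsilon\log\kappa_\varepsilon)\big)$.*

## 5 The Deterministic Algorithm and the Minimization Case

A recursive method gives the remaining upper bounds. Set
$$B=2\exp\big(\sqrt{\ln\kappa\,\ln\ln\kappa}\big),\quad\delta=\frac1{24B^{3/2}},\quad\tau=B^{-\beta},\quad T=\Big\lceil\frac4\tau\ln(96B^2)\Big\rceil,\quad\lambda_j=\mu B^j.$$
Let $J$ be the least integer with $\lambda_J\ge2L/\delta$. Put $\gamma=0$ in the minimax case and $\gamma=(1-\tau)/(1+\tau)$ in the minimization case.

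Let $\mathcal E_j(z,w)=\frac1N\sum_ia_i(g_i(z)-g_i(w))$, where $a$ comes from Lemma 2.1 with accuracy $\delta^2\lambda_{j+1}/2$. The deterministic version uses part (b). The randomized version uses fresh copies from part (a).

---
**Algorithm 2** $\mathrm{Solve}_j(w,h)$

1. If $j=J$, return $\mathcal P(w-h/\lambda_J)$.
2. Set $z_{-1}=z_0=w$. For $k=0,\dots,T-1$:
   - $y_k=z_k+\gamma(z_k-z_{k-1})$.
   - $h_k=h+\mathcal E_j(y_k,w)+(\lambda_j-\mu)(y_k-w)$.
   - $z_{k+1}=\mathrm{Solve}_{j+1}(y_k,h_k)$.
3. Return $z_T$.
---

**Lemma 5.1.** *Under Assumptions 2.1 and 2.3, let $z^\circ$ solve the variational inequality on $\mathcal Z$ for*
$$\phi(z)=h+g(z)-g(w)+(\lambda_j-\mu)(z-w).$$
*Then $\mathbb E\|\mathrm{Solve}_j(w,h)-z^\circ\|^2\le\delta^2\|w-z^\circ\|^2$.*

**Theorem 5.1.** *Under Assumptions 2.1, 2.3 and 2.4, repeating $w\leftarrow\mathrm{Solve}_0(w,g(w))$ for $\lceil\Lambda\rceil$ steps from the initial point is $\varepsilon$-accurate. The cost is $\mathcal O((C_0+\hat\Gamma_\beta\omega)\Lambda)$ for the deterministic version and $\mathcal O((C_0+\Gamma_\beta\omega)\Lambda)$ for the randomized version.*

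**Theorem 5.2.** *Under the same assumptions, every $\varepsilon$-accurate deterministic algorithm has cost $\Omega(C_0+\hat\Gamma_\beta\Lambda)$.*

**Remark 5.1.** By Theorems 4.2 and 5.1 and Lemma 2.1(c), the optimal deterministic cost exceeds the optimal randomized cost by at most a factor $\mathcal O(N^{\beta/2}\omega\Lambda)$. This holds for every $C$ and $\mathcal K$. The square-root saving seen in [15] is thus essentially the most that randomization can give.

## 6 Decentralized Networks

We now return to the minimax setting of [15]. There are $m$ agents on a connected graph $G$. Each holds $n$ components, and each component is $L$-smooth. Let $N=mn\ge5$. Each link has a nonnegative price per message, and each agent has a nonnegative price per stochastic first-order oracle (SFO) call.

A *protocol* runs in synchronous rounds. The agents know $G$ and the prices, and they share randomness. They may query their own components and send messages of any length to any of their neighbors. The numbers of rounds and queries are bounded on every history, independently of the dimension. Agent 1 produces the output. No coordinator is assumed.

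Form a graph $G^+$ by attaching each component to its agent as a leaf. Give each link its message price as length, and give each leaf edge the SFO price of its agent. Let $C_0$ be the length of a minimum spanning tree of $G^+$. Define
$$\psi=\max\Big\{\frac{r\,k^{3/2}\,b}{N}:\ \text{there are }k\ge2\text{ disjoint sets of }b\text{ leaves each, at pairwise distance at least }r\Big\}.$$

**Theorem 6.1.** *Under Assumption 2.3, every $\varepsilon$-accurate protocol has cost $\Omega(C_0+\kappa\psi\Lambda/\log\kappa)$. There is an $\varepsilon$-accurate protocol of cost*
$$\mathcal O\big((C_0+\kappa\psi\log^4N\log^2\kappa)\Lambda\big)$$
*whose messages contain at most two vectors each.*

Suppose $m\ge2$. Let $\Delta$ be the hop diameter of $G$. Let $\psi_G$ be the value of $\psi$ when messages have price one and SFO calls are free. Equivalently, $\psi_G$ is the maximum of $rk^{3/2}b/m$ over families of sets of agents.

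**Corollary 6.1.** *One protocol uses $\tilde{\mathcal O}(m+\kappa\psi_G)$ messages and $\tilde{\mathcal O}(mn+\kappa\sqrt{mn})$ SFO calls in total and in expectation, within $\tilde{\mathcal O}(\kappa\Delta)$ rounds. The first two bounds are optimal up to logarithmic factors on every graph. Moreover,*
$$\sqrt m\le\psi_G\le\sqrt{2m\Delta},$$
*and $\psi_G=\Theta(\sqrt m)$ on the square grid.*

So total computation and total messages need not be traded against each other. Table 2 compares the guarantees. Here $E$ is the set of links, and $\Delta=\mathcal O(\sqrt\chi\log m)$ by [8]. The earlier methods use only gossip, whereas ours routes messages along trees. The method of [12] assumes that the local operators are strongly monotone.

**Table 2.** Totals over the network, omitting logarithmic factors.

| Algorithm | SFO calls | Rounds | Messages |
|---|---|---|---|
| MC-SVRE [15] | $mn+\kappa m\sqrt n$ | $(n+\kappa\sqrt n)\sqrt\chi$ | $\lvert E\rvert(n+\kappa\sqrt n)\sqrt\chi$ |
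| MC-EG [15] | $\kappa mn$ | $\kappa\sqrt\chi$ | $\lvert E\rvert\kappa\sqrt\chi$ |
| Kovalev et al. [12] | $mn+\kappa m\sqrt n$ | $(\sqrt n+\kappa)\sqrt\chi$ | $\lvert E\rvert(\sqrt n+\kappa)\sqrt\chi$ |
| ML-SVRE | $mn+\kappa\sqrt{mn}$ | $\kappa\Delta$ | $m+\kappa\psi_G$ |

## 7 Conclusion

We have shown that finite-sum minimax optimization reduces to mean estimation, in both directions, for every subadditive access cost and every quadratic smoothness assumption. The same principle governs deterministic algorithms and minimization.

The results count access costs only. For general $C$ and $\mathcal K$, we do not give an efficient way to compute the estimators of Lemma 2.1. It remains open whether $\omega$ can be replaced by a polylogarithmic factor. Convexity of the individual components, which can help in minimization, is also outside Assumption 2.1.

## References

[1] A. Alacaoglu and Y. Malitsky. Stochastic variance reduction for variational inequality methods. *COLT*, 2022.

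[2] Z. Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. *ICML*, 2018.

[3] B. Awerbuch and D. Peleg. Sparse partitions. *FOCS*, 1990.

[4] A. Beznosikov, V. Samokhin and A. Gasnikov. Distributed saddle-point problems: Lower bounds, near-optimal and robust algorithms. arXiv:2010.13112.

[5] A. Beznosikov, G. Scutari, A. Rogozin and A. Gasnikov. Distributed saddle-point problems under data similarity. *NeurIPS*, 2021.

[6] J. Y. Chen, G. Valiant and P. Valiant. Worst-case analysis for randomly collected data. *NeurIPS*, 2020.

[7] S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.

[8] F. Chung, V. Faber and T. Manteuffel. An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. *SIAM J. Discrete Math.*, 1994.

[9] Y. Han, G. Xie and Z. Zhang. Lower complexity bounds of finite-sum optimization problems: The results and construction. *JMLR*, 2024.

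[10] X. Jiang, A. Rodomanov and S. U. Stich. Non-convex federated optimization under cost-aware client selection. arXiv:2512.05327.

[11] S. Khuller, B. Raghavachari and N. Young. Balancing minimum spanning trees and shortest-path trees. *Algorithmica*, 1995.

[12] D. Kovalev, A. Beznosikov, A. Sadiev, M. Persiianov, P. Richtárik and A. Gasnikov. Optimal algorithms for decentralized stochastic variational inequalities. *NeurIPS*, 2022.

[13] D. Lin, Y. Han, H. Ye and Z. Zhang. Stochastic distributed optimization under average second-order similarity: Algorithms and analysis. *NeurIPS*, 2023.

[14] H. Lin, J. Mairal and Z. Harchaoui. A universal catalyst for first-order optimization. *NIPS*, 2015.

[15] L. Luo and H. Ye. Decentralized stochastic variance reduced extragradient method. arXiv:2202.00509.

[16] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[17] N. T. Nguyen and A. Gasnikov. Sliding methods for Hölder-smooth convex–concave minimax optimization with bilinear coupling. arXiv:2608.03846.

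[18] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

[19] A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735.

[20] D. Voiculescu, K. Dykema and A. Nica. *Free Random Variables*. AMS, 1992.

[21] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.

[22] B. Woodworth, J. Wang, A. Smith, B. McMahan and N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.

[23] D. Zhou and Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. *ICML*, 2019.

[24] D. Zhou, P. Xu and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

[25] Q. Zhou. Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038.

[26] Q. Zhou, H. Ye and L. Luo. Near-optimal distributed minimax optimization under the second-order similarity. arXiv:2405.16126.

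---

Appendix A proves the statements of Section 2 and three auxiliary lemmas. Appendices B, C and D give the proofs for Sections 4, 5 and 6.

## A Some Useful Lemmas

### A.1 The Proof of Lemma 2.1

If $v$ has Gram matrix $K$, then $\|a[v]-\bar v\|^2$ equals
$$q(a,K)\triangleq(a-\mathbf1)^\top K(a-\mathbf1)/N^2.$$

(a) For each $K\in\mathcal K$, some $a$ with $C(a)\le c(\lambda)$ has $q(a,K)<\lambda^2$. This condition is open in $K$. By compactness, finitely many vectors $a$ suffice, and over them $\max_K\min_aq(a,K)<\lambda^2$. Since $q$ is linear in $K$, the minimax theorem gives a distribution on these vectors with $\max_K\mathbb Eq(a,K)<\lambda^2$.

(b) Repeat the argument with vectors supported in a set attaining $\hat c(\lambda)$. Then replace the random vector by its mean, using convexity of $q$ in $a$.

(c) The inequality $c\le\hat c$ is immediate. Take $a$ from (a) and put $\Sigma=\mathbb E(a-\mathbf1)(a-\mathbf1)^\top$. Every outcome $a-\mathbf1$ lies in the range of $\Sigma$, and $\mathbb E(a-\mathbf1)^\top\Sigma^\dagger(a-\mathbf1)\le N$. So some outcome satisfies $(a-\mathbf1)(a-\mathbf1)^\top\preceq N\Sigma$. For this outcome, $q(a,K)<N\lambda^2$ for all $K\in\mathcal K$. ∎

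### A.2 The Proof of Example 2.1

The average over a random $k$-subset has mean squared error at most $L^2/k$. For $\lambda\le L$, take $k=\min\{N,\lfloor L^2/\lambda^2\rfloor+1\}$. Then $c(\lambda)\le\varphi(k)$ and $\lambda\le L\sqrt{2/k}$.

Conversely, form $k$ groups of $\lfloor N/k\rfloor$ indices. Assign orthogonal vectors of norm $L$ to the groups, and zero to the remaining indices. A set of size at most $k/2$ leaves distance at least $L/\sqrt{8k}$. Hence $c(L/(3\sqrt k))\ge\varphi(k)/2$.

Finally, let $v_i=0$ on $A$ and let all other $v_i$ equal one vector of norm $L$. This shows that $\hat c(L/2)\ge\varphi(N)/2$. The matching upper bound follows from $\hat c\le\varphi(N)$ and $\hat c(\lambda)=0$ for $\lambda>L$. ∎

### A.3 Ingredients of the Hard Instances

Take an admissible $v$ with $\|\bar v\|=L$ and set $\alpha_i=\langle v_i,\bar v\rangle/L^2$. The $\alpha_i$ have mean one, and $L^2\alpha\alpha^\top\in\mathcal K$.

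For $0<\lambda\le L$, put $t=(\mu/\lambda)^\beta\ge1/\kappa$ and
$$(\nu,\vartheta)=\begin{cases}(\mu,\,1)&\text{in the minimax case},\\(\mu+\lambda/4,\,-1)&\text{in the minimization case}.\end{cases}$$

**Lemma A.1.** *If $(4P_iz)_i$ is admissible for every unit vector $z$, then affine operators with matrices $\nu\alpha_iI+P_i$ satisfy Assumption 2.1.*

*Proof.* Let $K$ be the Gram matrix of $(4P_iz)_i$. Since $\nu\le L/2$, the Gram matrix of $(\nu\alpha_iz+P_iz)_i$ is dominated by
$$2\nu^2\alpha\alpha^\top+K/8\preceq\tfrac12L^2\alpha\alpha^\top+\tfrac12K\in\mathcal K.\qquad∎$$

**Lemma A.2.** *Let $S$ be the forward shift on $\mathbb R^{\ell+1}$, with basis $e_0,\dots,e_\ell$, and let $\mathsf A=\nu I+\frac\lambda8(\vartheta S^\top-S)$. For every $h_0$ there are $\ell\ge h_0$ and $b>0$ such that $\zeta=b\,\mathsf A^{-1}e_0$ has norm $R$ and*
$$\sum_{j\ge h}\zeta_j^2\ge0.9R^2e^{-8th}\qquad\text{for all }h\le h_0.$$

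*Proof.* Let $q=e^{-\theta}\in(0,1)$ solve $\nu+\frac\lambda8(\vartheta q-1/q)=0$. In the minimax case $\sinh\theta=4\mu/\lambda$. In the minimization case $\cosh\theta=1+4\mu/\lambda$. In both cases $\theta\le4t$.

The vector $(q^j)_{j\le\ell}$ is mapped by $\mathsf A$ to $\frac\lambda{8q}e_0-\frac{\vartheta\lambda}8q^{\ell+1}e_\ell$. The symmetric part of $\mathsf A$ is at least $\mu I$, so $\|\mathsf A^{-1}\|\le1/\mu$. Hence, as $\ell\to\infty$, the normalized solution converges in norm to the normalized geometric sequence. The squared tail of that sequence from index $h$ is $q^{2h}\ge e^{-8th}$. ∎

**Lemma A.3.** *There is a distribution on quadratic instances with $\|z^*\|=R$, satisfying Assumptions 2.1 and 2.3, with the following property. Consider at most $4^N$ estimators, each a function of a random seed and at most $N-1$ of the components. With probability at least $3/4$, all of them are at distance at least $R/\sqrt2$ from $z^*$.*

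*Proof.* Let $d=8\cdot4^N$, and let $x^*$ be $R$ times a uniformly random basis vector of $\mathbb R^d$. Let $\xi_1,\dots,\xi_N$ be independent $\mathcal N(0,\varsigma^2I)$ vectors, and put
$$f_i=\frac{\mu\alpha_i}2\big(\|x\|^2-\|y\|^2\big)+\langle\xi_i-\bar\xi-\mu x^*,x\rangle.$$
The saddle point is $(x^*,0)$.

Given $x^*$, any $N-1$ of the linear coefficients form a nondegenerate Gaussian vector whose covariance is proportional to $\varsigma^2$. For large $\varsigma$, its law is within total variation $1/d$ of a law that does not depend on $x^*$. The open balls of radius $R/\sqrt2$ around the $d$ possible saddle points are disjoint. So each estimator lands in the correct ball with probability at most $2/d$. A union bound finishes the proof. ∎

## B The Proof Details for Section 4

### B.1 The Proof of Lemma 4.1

Put $\lambda=\sigma/5$. Let $a^{(k)}$, $k\ge0$, be independent vectors from Lemma 2.1(a) with accuracy $2^{-k}\lambda$. Independently draw $k\ge1$ with probability $\pi_k=2\cdot3^{-k}$, and set
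$$a=a^{(0)}+\big(a^{(k)}-a^{(k-1)}\big)/\pi_k.$$
Since $\mathbb Ea^{(k)}[v]\to\bar v$ geometrically, the expectation telescopes to $\bar v$.

The correction term has second moment at most $\sum_{k\ge1}9\lambda^24^{-k}/\pi_k=13.5\lambda^2$. The root mean squared error is therefore at most $(1+\sqrt{13.5})\lambda<\sigma$. By subadditivity,
$$\mathbb E\,C(a)\le\frac\Psi\lambda\Big(1+\sum_{k\ge1}\pi_k(2^k+2^{k-1})\Big)=\frac{7\Psi}\lambda.\qquad∎$$

### B.2 The Proof of Lemma 4.2

All expectations are unconditional. For $j<J$, define
$$e^j=(h^j-h^{j+1})-\big(g(w^j)-g(w^{j+1})\big).$$
Since $h^J=g(w^J)$, we have $h^0=g(w^0)+\sum_{j<J}e^j$. We claim that at every iteration
$$\mathbb E\langle e^j,w^j-z^*\rangle=0,\qquad\mathbb E\|e^j\|^2\le\sigma_j^2\,\mathbb E\|w^j-w^{j+1}\|^2.\tag{1}$$
Both statements hold initially. The level $l$ is independent of the preceding history, so we may condition on it.

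- If $l<j$, the triple $(e^j,w^j,w^{j+1})$ is unchanged.
- If $l>j$, then $e^j=0$ and $w^j=w^{j+1}$.
- If $l=j$, then $e^j$ is the error of a fresh unbiased estimator at the new pair $(w^j,w^{j+1})$.

This proves (1) by induction.

The optimality conditions of the two projections are
$$\langle z^+-z'+\eta\hat h,\,z^*-z^+\rangle\ge0,\qquad\langle z_{1/2}-z'+\eta h^0,\,z^+-z_{1/2}\rangle\ge0.$$
Add them, expand the squares, and use
$$2\eta\langle\hat h-h^0,z_{1/2}-z^+\rangle\le\eta^2\|\hat h-h^0\|^2+\|z_{1/2}-z^+\|^2.$$
This gives
$$\|z^+-z^*\|^2\le\|z'-z^*\|^2-\|z'-z_{1/2}\|^2-2\eta\langle\hat h,z_{1/2}-z^*\rangle+\eta^2\|\hat h-h^0\|^2.\tag{2}$$

Put $a_j=\mathbb E\|w^j-z^*\|^2$, $b_j=\mathbb E\|w^j-z_{1/2}\|^2$ and $\rho=\mathbb E\|z_{1/2}-z^*\|^2$. The difference of the first two squares on the right of (2) is affine in $z'$. Its expectation is therefore $\sum_j\theta_j(a_j-b_j)$. Also $\mathbb E\|\hat h-h^0\|^2\le(L^2+\sigma_0^2)b_0$.

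The conditional mean of $\hat h$ is $g(z_{1/2})+\sum_je^j$. Strong monotonicity, optimality of $z^*$ and (1) give
$$\begin{aligned}\mathbb E\langle\hat h,z_{1/2}-z^*\rangle&\ge\mu\rho+\sum_{j<J}\mathbb E\langle e^j,z_{1/2}-w^j\rangle\\&\ge\mu\rho-\sum_{j<J}\sigma_j\big(\sqrt{b_j}+\sqrt{b_{j+1}}\big)\sqrt{b_j}\ \ge\ \mu\rho-\frac52\sigma_0\sum_{j\le J}p_jb_j.\end{aligned}$$
We have $\theta_j\ge p_j/2$ and $5\eta\sigma_0+\eta^2(L^2+\sigma_0^2)<1/4$. So (2) yields
$$\mathbb E\|z^+-z^*\|^2\le\sum_j\theta_ja_j-\frac14\sum_jp_jb_j-\frac\rho{2\kappa}.$$
The new value of $a_j$ is $(1-p_j)a_j+p_j\mathbb E\|z^+-z^*\|^2$. Summing over $j$ and using $\sum_jp_j\ge1$, we obtain
$$V^+\le V-\frac14\sum_jp_jb_j-\frac\rho{2\kappa}.$$
Finally, $V\le2\sum_jb_j+2(J+1)\rho$ and $p_j\ge1/(2\kappa(J+1))$. The claimed contraction follows. ∎

### B.3 The Proof of Theorem 4.1

Initially $V\le(J+1)R^2$. The output has mean squared error at most $V/(J+1)$, so Lemma 4.2 gives accuracy.

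By Lemma 4.1, one iteration costs at most $280(J+1)\Psi/L+2^{-J}C_0$ in expectation. Maximality of $J$ gives $2^J>\kappa(J+1)$, and $J=\mathcal O(\log\kappa)$. Multiplying by $T$ and adding the initial cost $C_0$ proves the theorem. ∎

### B.4 The Proof of Lemma 4.3

Write $\lambda=\|\bar v\|$, $e=\bar v/\lambda$ and $H=H_{[N]}(v)$. Use $t,\nu,\vartheta$ from Appendix A.3. Put $T=\lfloor\Lambda/(20st)\rfloor$ and $h=1+T(s+1)$. We may assume $T\ge1$. Take $\ell,b,\zeta$ from Lemma A.2 with $h_0=h$.

**Step 1: the instance.** Let $\mathcal F=\bigoplus_{j=0}^\ell H^{\otimes j}$, and let $\xi_0$ be its unit tensor of order zero. For $u\in H$, define $S(u)\xi=\xi\otimes u$ on tensors of order less than $\ell$, and $S(u)\xi=0$ on tensors of order $\ell$. The map $u\mapsto S(u)$ is linear, and $\|S(u)\|\le\|u\|$. Set
$$M_i=\nu\alpha_iI+P_i,\qquad P_i=\tfrac18\big(\vartheta S(v_i)^\top-S(v_i)\big).$$

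The instance lives on $\mathcal F\otimes\mathbb R^p$, where $p=100(Q+1)\dim\mathcal F$. Fix a unit vector $\epsilon_1\in\mathbb R^p$. Let $z_0=0$ and
$$g_i(z)=U\big((M_i\otimes I)U^\top z-b\,\xi_0\otimes\epsilon_1\big).$$

- In the minimization case, $M_i$ is symmetric and $U$ is a Haar orthogonal matrix.
- In the minimax case, $x$ consists of the even orders and $y$ of the odd orders. The matrix $P_i$ is skew and exchanges these two parts. The matrix $U$ consists of independent Haar blocks on the two parts.

In both cases $g_i$ is the gradient operator of a quadratic $f_i$ with $f_i(0)=0$.

For all coefficients $r_i$, we have $\|\sum_ir_i\,4P_i\|\le\|\sum_ir_iv_i\|$. So Lemma A.1 gives Assumption 2.1. The mean of the $M_i$ has symmetric part at least $\mu I$, which gives Assumption 2.3. On $\operatorname{span}\{e^{\otimes j}\}$ this mean acts as $\mathsf A$. Therefore
$$U^\top z^*=\sum_j\zeta_j\,e^{\otimes j}\otimes\epsilon_1.$$

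**Step 2: what an epoch can reach.** For a unit tensor $\pi$ of positive order, let $\mathcal N(\pi)\subset\mathcal F$ be the span of all tensors $\pi\otimes\xi$, including $\pi$ itself. Its orthogonal complement contains $\xi_0$ and is a direct sum over orders.

For every $u$, the map $S(u)$ preserves $\mathcal N(\pi)$. The map $S(u)^\top$ sends $\pi\otimes\xi$ into $\mathcal N(\pi)$ whenever $\xi$ has positive order. Taking adjoints gives
$$S(u)^\top\mathcal N(\pi)^\perp\subset\mathcal N(\pi)^\perp,\qquad S(u)\,\mathcal N(\pi)^\perp\subset\mathcal N(\pi)^\perp+\operatorname{span}\{\pi\}.\tag{3}$$

Let $A$ be blind and write $H_A=H_A(v)$. Define
$$\mathcal W=\mathcal N(\pi)^\perp\oplus\bigoplus_{j\ge0}\pi\otimes H_A^{\otimes j},$$
truncated at order $\ell$. This space is a direct sum over orders. It is invariant under every $M_i$ with $i\in A$. This follows from (3) and from the fact that $S(v_i)^\top\pi$ has lower order than $\pi$.

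Let $e_A$ be the projection of $e$ onto $H_A$, so that $\|e_A\|^2<3/4$. Let $\chi_A$ be the unit tensor in the direction of $e^{\otimes s}-e_A^{\otimes s}$. It is orthogonal to $H_A^{\otimes s}$, and
$$\langle\chi_A,e^{\otimes s}\rangle^2=1-\|e_A\|^{2s}\ge1-\frac1{2\kappa}.$$
Hence $\mathcal W\subset\mathcal N(\pi\otimes\chi_A)^\perp$. By (3), one further application of any $M_i$ stays inside $\mathcal N(\pi\otimes\chi_A\otimes e)^\perp$.

Start with $\pi=e$. For each epoch, append $\chi_A\otimes e$, where $A$ is the union of the sets in its blind run. If fewer than $T$ epochs are completed, do the same for the final blind run, and then pad with $A=\emptyset$. We obtain a unit tensor $\pi$ of order $h$ with
$$\langle\pi,e^{\otimes h}\rangle^2\ge\Big(1-\frac1{2\kappa}\Big)^T\ge e^{-tT}.\tag{4}$$

**Step 3: arbitrary queries.** Fix the seed of the algorithm and reveal $U$ gradually. In each stage, first reveal $U^\top z$ for all its query points. Then reveal the images under $U$ of the vectors
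$$(M_i\otimes I)U^\top z-b\,\xi_0\otimes\epsilon_1.$$
Call both kinds of vectors *hidden*. In the minimax case, do this separately on the two parts. Function values are determined by the revealed data. Treat the output as one more query point.

By invariance of Haar measure, $U$ is conditionally uniform among the orthogonal maps that agree with what has been revealed. Consider the component of a new query orthogonal to the revealed vectors. The map $U^\top$ sends it to a uniformly random direction orthogonal to the earlier hidden vectors. We may generate that direction by projecting a fresh standard Gaussian vector.

Thus there are independent standard Gaussian vectors $\gamma_1,\dots,\gamma_{Q+1}\in\mathcal F\otimes\mathbb R^p$ with the following property. The $k$-th hidden query is a linear combination of $\gamma_k$ and earlier hidden vectors. In the minimax case, it is a combination of their even and odd parts.

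View the $\gamma_k$ as matrices with $p$ columns, and let $\mathcal G\subset\mathbb R^p$ be the span of all their rows. This is a rotation-invariant random subspace of dimension at most $p/100$. By Markov's inequality, with probability at least $0.9$ the projection of $\epsilon_1$ onto $\mathcal G$ has squared norm at most $0.1$.

The space $\mathcal F\otimes\mathcal G$ contains every $\gamma_k$. It is invariant under every $M_i\otimes I$ and under taking even and odd parts. Suppose that fewer than $T$ epochs are completed. Induction over the stages, using Step 2, gives
$$U^\top\hat z\in\big(\mathcal N(\pi)^\perp\otimes\epsilon_1\big)+\big(\mathcal F\otimes\mathcal G\big).$$
Here the closing stage of an epoch applies the $M_i$ only once, because its queries are chosen before its answers are seen.

**Step 4: the error.** Let $\epsilon'$ be the component of $\epsilon_1$ orthogonal to $\mathcal G$. Then $U^\top\hat z$ is orthogonal to $\mathcal N(\pi)\otimes\epsilon'$. Project $U^\top z^*$ onto this space. On the event of probability $0.9$ above, (4) and Lemma A.2 give
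$$\|\hat z-z^*\|^2\ge0.9\,\langle\pi,e^{\otimes h}\rangle^2\sum_{j\ge h}\zeta_j^2\ge0.81R^2e^{-tT(8s+17)}.$$
Since $s\ge9$, we have $tT(8s+17)\le10stT\le\Lambda/2$. The squared error is therefore at least $0.81R\sqrt\varepsilon>4\varepsilon$.

An error this large has probability at most $1/4$. So at least $T$ epochs are completed with probability at least $0.65$. The expected number is at least $T/2\ge\Lambda/(40st)-1$. ∎

### B.5 The Proof of Theorem 4.2

Let $W$ be the cost of the algorithm.

First use Lemma A.3. For each proper subset $A\subset[N]$, define an estimator by running the algorithm and aborting if it queries outside $A$. The algorithm has error less than $R/\sqrt2$ with probability at least $17/18$. So it queries all components with probability at least $1/2$. Subadditivity gives $W\ge C_0/2$.

Next fix $\lambda$ with $c(\lambda)>0$, and let $v$ attain $c(\lambda)$. Start from $A_0=\emptyset$. While $\rho_j\triangleq\operatorname{dist}(\bar v,H_{A_j}(v))\ge\lambda$, do the following.

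1. Project $v$ onto $H_{A_j}(v)^\perp$. This gives an admissible family $v^j$ whose mean has norm $\rho_j$.
2. Let $B_j$ be a cheapest set that is not blind for $v^j$, and put $A_{j+1}=A_j\cup B_j$.

Then $\rho_{j+1}\le\rho_j/2$. When the process ends, $c(\lambda)\le\sum_jC(B_j)$. Since $\sum_j(\lambda/\rho_j)^\beta<4$, some $j$ satisfies
$$C(B_j)\ge\tfrac14(\lambda/\rho_j)^\beta c(\lambda).$$

Apply Lemma 4.3 to $v^j$. The union of the sets in an epoch is not blind, so each epoch costs at least $C(B_j)$. Hence
$$W\ge\Big(\frac\lambda\mu\Big)^\beta\frac{c(\lambda)\Lambda}{160s}-C_0.$$
Take the supremum over $\lambda$ and combine with $W\ge C_0/2$.

All the instances used have $g(z^*)=0$ and $\|z^*\|=R$. The argument therefore also applies when $\mathcal X$ and $\mathcal Y$ are balls of radius $R$. ∎

### B.6 The Proof of Theorem 4.3

For the upper bound, put $\mu=\varepsilon/(2D^2)$ and $\tilde g(z)=g(z)+\mu(z-z_0)$. This operator is $\mu$-strongly monotone and $2L$-Lipschitz. Let $z_\mu$ solve its variational inequality. Run Algorithm 1 on $\tilde g$, evaluating the regularizer exactly, until
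$$\mathbb E\|\hat z-z_\mu\|^2\le\big(\varepsilon/(24LD)\big)^2.$$
Output $\tilde z=\mathcal P(\hat z-\tilde g(\hat z)/(2L))$.

This last map is $2$-Lipschitz and fixes $z_\mu$, so $\|\tilde z-\hat z\|\le3\|\hat z-z_\mu\|$. The optimality condition of the projection gives, for every $u\in\mathcal Z$,
$$\langle g(\tilde z),\tilde z-u\rangle\le4LD\|\tilde z-\hat z\|+\mu D^2\le12LD\|\hat z-z_\mu\|+\varepsilon/2.$$
The maximum of the left side over $u$ bounds the duality gap. Theorem 4.1 gives the cost.

For the lower bound, use the instances of Theorem 4.2 on balls of radius $R=D/\sqrt8$, with $\mu=72\varepsilon/R^2$. Then $\kappa=\kappa_\varepsilon/576\ge4$. The duality gap is at least $\frac\mu2\|\hat z-z^*\|^2$. So the algorithm has mean squared error at most $R^2/36$ on these instances, and the proof of Theorem 4.2 applies. ∎

## C The Proof Details for Section 5

### C.1 The Proof of Lemma 5.1

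The operator $\phi$ is $\lambda_j$-strongly monotone, and $\phi(w)=h$. We use downward induction on $j$.

For $j=J$, the map $z\mapsto\mathcal P(z-\phi(z)/\lambda_J)$ fixes $z^\circ$. Its Lipschitz constant is at most $(L+\mu)/\lambda_J\le\delta$. This proves the claim for $j=J$.

Let $j<J$. Write $\|\cdot\|_{L^2}$ for the root mean square, $d_0=\|w-z^\circ\|$ and $\varrho=\lambda_{j+1}-\lambda_j$. Let $\mathcal R(y)$ solve the variational inequality for $\phi+\varrho(\cdot-y)$. Adding a constant vector $e$ to this operator moves its solution by at most $\|e\|/\lambda_{j+1}$. In particular,
$$\|\mathcal R(y)-z^\circ\|\le(1-1/B)\|y-z^\circ\|.$$

We have $h_k=\phi(y_k)+e_k$, where $\|e_k\|_{L^2}\le\frac12\delta^2\lambda_{j+1}\|y_k-w\|_{L^2}$. The operator of the recursive call is exactly $\phi+e_k+\varrho(\cdot-y_k)$. By the induction hypothesis and the triangle inequality,
$$\begin{aligned}\|z_{k+1}-\mathcal R(y_k)\|_{L^2}&\le\delta\|y_k-\mathcal R(y_k)\|_{L^2}+2\|e_k\|_{L^2}/\lambda_{j+1}\\&\le3\delta\|y_k-z^\circ\|_{L^2}+\delta^2d_0.\end{aligned}\tag{5}$$

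We next find quantities $E_k\ge\max\{\|z_k-z^\circ\|,\|y_k-z^\circ\|\}$ such that
$$E_0\le2\sqrt B\,d_0,\qquad E_{k+1}\le(1-\tau/2)E_k+2\sqrt B\,\|z_{k+1}-\mathcal R(y_k)\|.\tag{6}$$
In the minimax case, $E_k=\|z_k-z^\circ\|$ works.

In the minimization case, $\phi$ is the gradient of a strongly convex function. Let $\Phi$ be the Moreau envelope, with parameter $\varrho$, of that function restricted to $\mathcal Z$. Normalize it so that $\Phi(z^\circ)=0$. Then $\Phi$ is $\varrho$-smooth and $(\varrho/B)$-strongly convex, with minimizer $z^\circ$. Also $\mathcal R(y)=y-\nabla\Phi(y)/\varrho$. Put
$$u_k=z_{k-1}+\frac{z_k-z_{k-1}}\tau,\qquad E_k^2=\frac{2B}\varrho\Phi(z_k)+\|u_k-z^\circ\|^2.$$
Then $y_k=(z_k+\tau u_k)/(1+\tau)$, which gives the required lower bound on $E_k$. Moreover, $E_0^2\le(B+1)d_0^2$.

Suppose first that $z_{k+1}=\mathcal R(y_k)$. This is one step of Nesterov's method [16], and it satisfies $E_{k+1}^2\le(1-\tau)E_k^2$. To check this, let $p=\nabla\Phi(y_k)$ and $\tilde\mu=\varrho/B$. Then $u_{k+1}=(1-\tau)u_k+\tau y_k-\tau p/\tilde\mu$. Using $\Phi(z_{k+1})\le\Phi(y_k)-\|p\|^2/(2\varrho)$ and convexity of the squared norm, we get
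$$\begin{aligned}\frac{\tilde\mu}2E_{k+1}^2\le{}&\tau\Big[\Phi(y_k)+\langle p,z^\circ-y_k\rangle+\frac{\tilde\mu}2\|y_k-z^\circ\|^2\Big]\\&+(1-\tau)\Big[\Phi(y_k)+\langle p,z_k-y_k\rangle+\frac{\tilde\mu}2\|u_k-z^\circ\|^2\Big].\end{aligned}$$
The first bracket is nonpositive, and the second is at most $\frac{\tilde\mu}2E_k^2$.

Now allow an error in $z_{k+1}$. The function $\sqrt\Phi$ is $\sqrt{\varrho/2}$-Lipschitz, and $1/\tau=\sqrt B$. So $E_{k+1}$ is a $\sqrt{2B}$-Lipschitz function of $z_{k+1}$. This proves (6).

Combine (5) and (6), using $6\sqrt B\delta\le\tau/4$:
$$\|E_{k+1}\|_{L^2}\le(1-\tau/4)\|E_k\|_{L^2}+2\sqrt B\delta^2d_0.$$
Therefore
$$\|E_T\|_{L^2}\le\Big(2\sqrt Be^{-\tau T/4}+\frac{8\sqrt B\delta^2}\tau\Big)d_0\le\Big(\frac\delta2+\frac\delta3\Big)d_0.\qquad∎$$

### C.2 The Proof of Theorem 5.1

For $j=0$ and $h=g(w)$, we have $\phi=g$. So Lemma 5.1 gives accuracy.

One call of $\mathrm{Solve}_0$ evaluates $\mathcal E_j$ exactly $T^{j+1}$ times. In the randomized version, each evaluation costs at most $\Gamma_\beta\big(2/(\delta^2B^{j+1})\big)^\beta$. The total is at most
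$$\Gamma_\beta\,(2/\delta^2)^\beta\sum_{j<J}(T/B^\beta)^{j+1}.$$
Here $2/\delta^2=\mathcal O(B^3)$, $T/B^\beta=\mathcal O(\ln B)$ and $J=\mathcal O(1+\ln\kappa/\ln B)$. By the choice of $B$, the total is at most $\Gamma_\beta\omega$. The deterministic version is the same with $\hat\Gamma_\beta$. Each outer step also pays $C_0$ for $g(w)$. ∎

### C.3 The Proof of Theorem 5.2

Fix $\lambda\le L$. Call $A$ *open* if $\operatorname{dist}(\bar v,H_A(v))\ge\lambda$ for some admissible $v$. A set that is not open costs at least $\hat c(\lambda)$.

For an open $A$, project such a $v$ onto the direction of the residual of $\bar v$ and scale down. This gives an admissible family of scalars that vanishes on $A$ and has mean $\lambda$. Define epochs as before, with "open" in place of "blind".

Take $\ell,b,\zeta$ from Lemma A.2 with $h_0=Q+1$. Let $z_0=0$, and let each variable have dimension $Q+\ell+2$. We choose orthonormal vectors $u_0,\dots,u_\ell$ during the execution. In the minimax case they alternate between the $x$-space and the $y$-space. We also choose admissible scalar families $a^1,\dots,a^\ell$ with mean $\lambda$. The instance is
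$$g_i(z)=\nu\alpha_iz+P_iz-bu_0,\qquad P_i=\frac18\sum_{j=1}^\ell a^j_i\big(\vartheta u_{j-1}u_j^\top-u_ju_{j-1}^\top\big).$$

For a unit vector $z$ and $r\in\mathbb R^N$,
$$\Big\|\sum_ir_i\,4P_iz\Big\|^2\le\sum_j\frac{\langle u_j,z\rangle^2+\langle u_{j-1},z\rangle^2}2\,\langle r,a^j\rangle^2.$$
The weights on the right sum to at most one. Convexity of $\mathcal K$ and Lemma A.1 give Assumption 2.1. As in Appendix B.4, Assumption 2.3 holds and $z^*=\sum_j\zeta_ju_j$.

Fix $u_0$ in the $x$-space. During the open run of epoch $j$, answer using only the first $j-1$ terms of $P_i$. When the closing stage is submitted, choose $a^j$ to vanish on the union of the run. Choose $u_j$ orthogonal to the earlier $u$'s and to all queries so far, including those of the closing stage. Answer that stage using the first $j$ terms.

Suppose the algorithm stops after $k-1$ epochs. Choose $a^k$ to vanish on the union of the final run, and put $a^j=\lambda\alpha$ for $j>k$. Choose $u_k,\dots,u_\ell$ orthogonal to all queries and to the output.

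Every omitted term vanishes at the queries where it was omitted. Indeed, either its coefficient $a^j_i$ is zero, or the query is orthogonal to both $u_{j-1}$ and $u_j$. So all gradients and function values agree with the final instance.

Lemma A.2 now gives $\varepsilon\ge0.9R^2e^{-8tk}$, and hence $k\ge\Lambda/(16t)$. The cost is at least
$$(k-1)\hat c(\lambda)\ge\Big(\frac\lambda\mu\Big)^\beta\frac{\hat c(\lambda)\Lambda}{16}-C_0.$$
Take the supremum over $\lambda$ and combine with the bound $C_0/2$ from Appendix B.5. ∎

## D The Proof Details for Section 6

### D.1 The Upper Bound in Theorem 6.1

We choose a root agent $o$ below. Let $C(A)$ be the length of a shortest connected subgraph of $G^+$ containing $o$ and the leaves in $A$. This cost satisfies Assumption 2.4, and $C([N])=C_0$.

The root runs Algorithm 1. A stage sends at most two vectors down the corresponding tree and aggregates one vector back, at cost $\mathcal O(C(A))$. The weights $a_i$ come from the shared randomness. Sending the output to agent 1 costs at most $C_0$.

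Put $\mathsf h=\lceil\log_2(2N)\rceil$. By Theorem 4.1, it suffices to prove
$$c(\lambda)=\mathcal O(\mathsf h^4\psi/\epsilon)\qquad\text{whenever }\epsilon\triangleq\lambda/L\le1.\tag{7}$$
We may assume $\psi>0$. Suppose sets of leaves are pairwise at distance at least $r$ and have sizes $b_1\ge b_2\ge\cdots$. The definition of $\psi$ gives
$$b_k\le\frac{N\psi}{rk^{3/2}}\qquad(k\ge2).\tag{8}$$
In particular, any two leaves are within distance $N\psi$.

**Ball carving.** Given a set of leaves and $r>0$, pick a remaining leaf. Grow a ball around it among the remaining leaves, in steps of $r$, until the next step at most doubles its size. Keep the ball as a cluster, discard the next shell, and repeat.

The clusters have diameter at most $2r\mathsf h$ and are pairwise more than $r$ apart. They cover at least half of the set. Repeating on the discarded leaves partitions the set into at most $\mathsf h$ such *families* of clusters.

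**The root.** Carve all leaves with $r=8\psi$. By (8), the clusters of the first family other than the largest contain at most $N/4$ leaves. So its largest cluster $S_0$ has at least $N/4>1$ leaves. Let $o$ be the agent of one of them. Every leaf of $S_0$ is within distance $16\psi\mathsf h$ of $o$.

By (8) with $k=2$, at most $N\epsilon/16$ leaves are at distance at least $8\psi/\epsilon$ from $S_0$. Let $X$ be the set of all other leaves. Each leaf of $X$ is within distance $\min\{24\psi\mathsf h/\epsilon,\,N\psi\}$ of $o$.

**Sampling.** Partition $X$ by ball carving at every scale $r=2^j\psi/N$ with $j\ge0$ and $r\le\min\{\psi/\epsilon,N\psi\}$. There are at most $2\mathsf h$ scales and at most $2\mathsf h^2$ families. Put
$$x_r=\Big(\frac{6\mathsf h\psi}{r\epsilon}\Big)^{3/2},\qquad\tau_r=\frac{x_rr}\psi.$$
Within a family at scale $r$, order the clusters by decreasing size. Call the $k$-th cluster *light* if $k\ge2$ and $\tau_rb_k<N$. By (8), each family satisfies
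$$\sum_{k\ge2}\min\{1,\tau_rb_k/N\}\le\int_0^\infty\min\{1,x_ru^{-3/2}\}\,du=3x_r^{2/3}.\tag{9}$$

For $i\in X$, let $\pi_i$ be the minimum of $1$ and of $\tau_r/N$ over the scales at which $i$ lies in a light cluster. Include each $i\in X$ in $A$ independently with probability $\pi_i$, and give it weight $a_i=1/\pi_i$.

For any admissible $v$, the bias of $a[v]$ is at most $\lambda/16$. By (9), its variance is at most
$$\frac{L^2}{N^2}\sum_{i:\pi_i<1}\frac1{\pi_i}\le L^2\sum_{\text{families}}\frac{3x_r^{2/3}}{\tau_r^2}\le2\mathsf h^2\cdot\frac{3\lambda^2}{36\mathsf h^2}=\frac{\lambda^2}6.$$
Hence $\|a[v]-\bar v\|<\lambda$ with probability at least $4/5$.

**The tree.** By (9) and $r\le\psi/\epsilon$, the expected number of clusters at scale $r$ that meet $A$ is at most
$$\mathsf h\big(1+3x_r^{2/3}\big)\le\frac{19\mathsf h^2\psi}{r\epsilon}.$$
Choose a sampled representative in each such cluster, and connect the leaves as follows.

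- Join each sampled leaf to its representative at the lowest scale. The total length is at most $2\mathsf h\psi$.
- Join each representative at scale $r$ to its representative at scale $2r$. Each path has length at most $4r\mathsf h$.
- Join each representative at the top scale $r$ to $o$. Each path has length at most $48r\mathsf h$.

Summing over the scales gives $\mathbb EC(A)=\mathcal O(\mathsf h^4\psi/\epsilon)$. By Markov's inequality, some outcome has both error less than $\lambda$ and cost at most twice this expectation. This proves (7). ∎

### D.2 The Lower Bound in Theorem 6.1

Regard the leaves as nodes that evaluate their own components. An SFO call then becomes a request and a reply on a leaf edge. After slowing down the rounds, a protocol of cost $W$ becomes a protocol on $G^+$ of cost at most $2W$.

**One full pass.** Consider the edges that carry a message, and let $\mathcal U$ be the connected component of agent 1 in this subgraph. The output equals that of the nodes of $\mathcal U$ running in isolation. There are at most $2^{N+m}\le4^N$ possible sets $\mathcal U$. By Lemma A.3, with probability at least $1/2$ the set $\mathcal U$ contains every leaf, and hence every agent. So $W\ge C_0/4$.

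**The hard family.** Assume $\psi>0$, and let $S_1,\dots,S_k$ attain $\psi$ with parameters $r$ and $b$. Assign orthogonal vectors of norm $L$ to these sets, and zero to all other leaves. Then $\|\bar v\|=Lb\sqrt k/N$. A set that is not blind meets at least $3k/4$ of the $S_a$.

For $0<u<r/2$, let $V_a(u)$ be the set of nodes within distance $u$ of $S_a$. These sets are disjoint. Let $Y(u)$ count the messages that enter some $V_a(u)$ from outside it. A message on an edge of length $w$ is counted for a set of radii $u$ of measure at most $w$. Therefore
$$2W\ge\int_0^{r/2}\mathbb EY(u)\,du.\tag{10}$$

**A sequential simulation.** Fix $u$. A *visit* to $V_a(u)$ simulates its nodes from the current round to the last round, assuming that no further message enters the set. Begin by visiting every $V_a(u)$. Then advance round by round, simulating the nodes outside these sets directly. Whenever a message enters some $V_a(u)$, visit that set again and replace its tentative future.

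Each tentative future is correct until the next incoming message. So the simulation produces the true output, using at most $k+Y(u)$ visits. It is an algorithm in the sense of Section 2, with one query per stage. Its number of queries is bounded independently of $u$ and of the dimension. Apply Lemma 4.3 with this bound, using the same distribution for every $u$.

Suppose the simulation completes $e$ epochs. Each epoch meets at least $3k/4$ visits. Epochs and visits each form a family of disjoint intervals in the query sequence. So the number of meeting pairs is at most $e+k+Y(u)$. Since $k\ge2$, we obtain $k+Y(u)\ge ke/4$.

Lemma 4.3 and (10) now give
$$2W\ge\frac{\kappa\psi\Lambda}{320s}-\frac{5rk}8.$$
A closed walk around a minimum spanning tree visits all the $S_a$, so $rk\le2C_0$. Combining with $W\ge C_0/4$ completes the proof. ∎

### D.3 The Proof of Corollary 6.1

Give each message price one, and give each SFO call price
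$$\varpi=\frac{m+\kappa\psi_G}{N+\kappa\sqrt N}.$$
Consider a family of sets in the definition of $\psi$. If $r\le4\varpi$, its value is at most $4\varpi\sqrt N$, because $kb\le N$. Otherwise the agents holding different sets are at least $r/2$ hops apart, and its value is at most $2\psi_G$.

Also $C_0\le m+\varpi N$. Theorem 6.1 therefore gives total cost $\tilde{\mathcal O}(m+\kappa\psi_G)$. This bounds the number of messages and, after division by $\varpi$, the number of SFO calls.

To bound the rounds, modify the tree of each stage as follows. Take a closed walk from $o$ around its links, and cut the walk into pieces of at most $\Delta$ hops, all but the last of exactly $\Delta$ hops. Join the start of each later piece to $o$ by a shortest path. The number of links grows by at most a factor four. A breadth-first tree of the resulting subgraph has depth at most $2\Delta$. Theorem 4.1 then gives $\tilde{\mathcal O}(\kappa\Delta)$ rounds.

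The lower bounds follow from Theorem 6.1 by charging only for messages or only for SFO calls. In the second case, singletons give $\psi\ge\sqrt N$.

Singletons also give $\psi_G\ge\sqrt m$. For any family, $kb\le m$, so its value is at most $r\sqrt k$. Choose one agent from each set. The open balls of radius $r/2$ around these agents are disjoint, and each contains at least $r/2$ agents. Hence
$$r\sqrt k\le\sqrt{2mr}\le\sqrt{2m\Delta}.$$
On the square grid each ball contains $\Omega(r^2)$ agents, which gives $r\sqrt k=\mathcal O(\sqrt m)$. ∎
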